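# Optimal approximation ratios for MAXBET with a large fixed number of views

Claude

*Autonomous unpublished manuscript*

**Abstract** The MAXBET problem extracts $\ell$ features from each of $m$ views by maximizing $\operatorname{tr}(X^\top AX)$ over a product of Stiefel manifolds. Assuming $\mathrm{NP}\ne\mathrm{RP}$, we determine the supremum of the approximation ratios that randomized polynomial time can guarantee for every fixed $m$, with $\ell$ part of the input. For positive semidefinite $A$, it is $64/(9\pi^2)\approx0.7205$. More generally, suppose that only the diagonal blocks of $A$ are positive semidefinite, that the indefiniteness of $A$ is bounded by a parameter $\beta$, and that the algorithm may extract $\lceil\theta\ell\rceil$ features, where $\theta\ge1$. The supremum is then an explicit functional $\gamma(\beta,\theta)$ of the Marchenko–Pastur law. The algorithm rounds a semidefinite relaxation with blocks of arbitrary height. The matching hardness, in which $m$ depends on the accuracy but not on the input size, comes from a theorem on singular values. For a bounded family of linear maps, it is NP-hard to tell whether some matrix has only orthogonal images, or every contraction has images whose squared singular values, on average and up to a small error, are at least as spread out as those of a Gaussian matrix.

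**Keywords** MAXBET · Multi-view canonical correlation analysis · Stiefel manifold · Hardness of approximation · Marchenko–Pastur law

**Mathematics Subject Classification** 90C20 · 90C22 · 68Q17 · 60B20

## 1 Introduction

This paper studies how well one can solve the MAXBET problem

$$
f_\ell^*:=\max_{X\in\mathcal M_\ell}\big\{f(X):=\operatorname{tr}(X^\top AX)\big\},\qquad 
\mathcal M_\ell:=\mathbb O^{n_1\times\ell}\times\dots\times\mathbb O^{n_m\times\ell}, \tag{1}
$$

in polynomial time. Here $A=[A_{ij}]\in\mathbb R^{n\times n}$ is symmetric, $A_{ij}\in\mathbb R^{n_i\times n_j}$, $X=[X_1;\dots;X_m]$, and $\mathbb O^{n_i\times\ell}$ is the set of $n_i\times\ell$ matrices with orthonormal columns.

The problem comes from multi-view canonical correlation analysis [22]. Ma, Shen, Wang, Zhang and Li [11] solve it by a monotone self-consistent-field (SCF) iteration. They apply it to two models built from a data matrix $S$: SUMCOR, where $A=SS^\top$, and MPLS, where the diagonal blocks of $SS^\top$ are set to zero. They also show that their necessary conditions for a global maximizer are not sufficient. This raises the question of how much of $f^*_\ell$ an efficient method can guarantee. Since data sets have few views and many features, we keep $m$ fixed and let $\ell$ and the $n_i$ grow.

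Several guarantees are known. For $A\succeq0$ and $n_i=\ell=1$, Nesterov [15] obtained the ratio $2/\pi$; see [18] for $\ell=1$ with larger blocks. For square blocks, Nemirovski [14] and So [21] gave ratios that decay with the problem size. For $A\succeq0$, Naor, Regev and Vidick [13] obtained $1/(2\sqrt2)$; see also [6]. The closest work is that of Bandeira, Kennedy and Singer [1]. For $A\succeq0$ and square blocks, they obtained a ratio tending to $64/(9\pi^2)$ as $\ell\to\infty$, proved a matching integrality gap, and raised the question of hardness. They also treated blocks with orthonormal rows, whereas the blocks in (1) are tall.

On the hardness side, Briët, Regev and Saket [4] proved that $2/\pi$ is optimal for $n_i=\ell=1$, with $m$ growing with the input. Shu [19] recently proved NP-hardness of the unbalanced Procrustes problem, which is contained in the case $m=2$.

To state our result, define the semidefinite relaxation (cf. [23])

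$$
\operatorname{sdp}(A):=\max\{\operatorname{tr}(AZ):\ Z\succeq0,\ Z_{ii}\preceq I,\ \operatorname{tr}Z_{ii}\le\ell\}\ \ge f^*_\ell . \tag{2}
$$

For $\beta\ge0$, let

$$
\mathcal A_\beta:=\{A:\ A_{ii}\succeq0\text{ for all }i,\ \ \operatorname{sdp}(-A)\le\beta\operatorname{sdp}(A)\}.
$$

The class $\mathcal A_0$ consists exactly of the positive semidefinite matrices, that is, the SUMCOR instances. Every matrix with $A_{ii}\succeq0$, including every MPLS instance, lies in some $\mathcal A_\beta$.

For $\theta\ge1$, put $s_\pm=1\pm\theta^{-1/2}$ and

$$
d\rho_\theta(s)=\frac{\theta}{\pi s}\sqrt{(s_+^2-s^2)(s^2-s_-^2)}\,ds,\qquad s_-\le s\le s_+ .
$$

This is the limiting singular value law of an $\ell\times k$ matrix with independent $N(0,1/k)$ entries when $k/\ell\to\theta$ [12]. Its second moment is $1$. Define

$$
\gamma(\beta,\theta):=\max_{0\le\varphi\le1}\Big\{(1+\beta)\Big(\int s\,\varphi(s)\,d\rho_\theta\Big)^2-\beta\int\varphi(s)^2\,d\rho_\theta\Big\}. \tag{3}
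$$

Writing $\alpha^2=\max_y(2y\alpha-y^2)$ and maximizing pointwise shows that the maximum is attained at $\varphi_\tau(s)=\min(s/\tau,1)$ for some $\tau\ge0$, where $\varphi_0\equiv1$.

**Theorem 1** *Fix rational $\beta\ge0$, $\theta\ge1$ and $\varepsilon>0$, and write $k=\lceil\theta\ell\rceil$.*

*(a) For every fixed $m$, a randomized polynomial-time algorithm, given $\ell$, block sizes $n_i\ge k$ and a rational $A\in\mathcal A_\beta$, returns $X\in\mathcal M_k$ with*
$$\mathbb E f(X)\ge(\gamma(\beta,\theta)-\varepsilon)f^*_\ell .$$

*(b) For every sufficiently large fixed $m$, no such algorithm achieves $\gamma(\beta,\theta)+\varepsilon$ unless $\mathrm{NP}=\mathrm{RP}$, and no deterministic one does unless $\mathrm P=\mathrm{NP}$. This remains true when all $n_i=k$ and, if $\beta>0$, all $A_{ii}=0$.*

The case $\theta=1$ is ordinary approximation of (1). In particular, the threshold for SUMCOR is

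$$
\gamma(0,1)=\Big(\frac1\pi\int_0^2s\sqrt{4-s^2}\,ds\Big)^2=\frac{64}{9\pi^2}.
$$

The case $\theta>1$ measures what is gained by extracting additional features.

Part (b) follows from a theorem that treats all concave spectral criteria at once. For $X\in\mathbb R^{\ell\times k}$ with $k\ge \ell$, write $\psi[X]=\ell^{-1}\sum_{j=1}^\ell\psi(\sigma_j(X)^2)$.

**Theorem 2** *Fix $\theta\ge1$ and $\varepsilon>0$. There are an integer $m_0$ and a deterministic polynomial-time reduction from 3SAT to matrices $T_1,\dots,T_{m_0}\in\mathbb R^{\ell\times q}$, with $m_0^{-1}\sum_iT_i^\top T_i=I_q$, such that the following hold.*

*(a) If the formula is satisfiable, some $W\in\mathbb O^{q\times\ell}$ makes every $T_iW$ orthogonal.*

*(b) Otherwise, for every $W\in\mathbb R^{q\times\lceil\theta\ell\rceil}$ with $\|W\|_2\le1$ and every concave 1-Lipschitz function $\psi$ on $[0,\infty)$,*

$$
\frac1{m_0}\sum_{i=1}^{m_0}\psi[T_iW]\le\int\psi\Big(\frac{\|W\|_F^2}{\ell}s^2\Big)\,d\rho_\theta(s)+\varepsilon. \tag{4}
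$$

Several ingredients come from earlier work. Clipped Gaussian rounding of scalars is from [5, 8], and polar rounding is from [1]. Testing with a projection minus a multiple of the identity is the device of Davie and Reeds, used for hardness in [10]. Reductions from Label Cover to norm problems appear in [4], and our stars are a variant of the multi-prover systems in [7]. The resolvent calculation is modeled on [20]. What is new is a rounding for tall blocks, and a reduction in which a bounded amount of randomness forces the Gaussian bound (4) for every $W$.

Section 2 gives the algorithm. Section 3 constructs the $T_i$, and Section 4 analyzes their singular values. Section 5 deduces Theorem 1(b), and Section 6 concludes.

**Notation** The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle B,C\rangle=\operatorname{tr}(B^\top C)$. A contraction is a matrix with $\|B\|_2\le1$. If $B=P\operatorname{diag}(\sigma_j)Q^\top$ is a thin SVD, then $\varphi(B)=P\operatorname{diag}(\varphi(\sigma_j))Q^\top$. We write $[K]=\{1,\dots,K\}$. Real quantities are computed to polynomially many bits, and the resulting errors are absorbed in $\varepsilon$.

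## 2 Rounding the semidefinite relaxation

In this section $A_{ii}\succeq0$ and $n_i\ge k\ge\ell$. Let $A_i$ be the $i$th block row of $A$.

**Lemma 2.1** *Given $Y=[Y_1;\dots;Y_m]$ with contractions $Y_i\in\mathbb R^{n_i\times k}$, one can compute $X\in\mathcal M_k$ with $f(X)\ge f(Y)$.*

*Proof* For $i=1,\dots,m$ in turn, replace $Y_i$ by a polar factor $X_i$ of the current $A_iY$. The objective changes by
$$2\langle A_iY,X_i-Y_i\rangle+\langle A_{ii}(X_i-Y_i),X_i-Y_i\rangle .$$
The first term is nonnegative because $X_i$ maximizes $\langle A_iY,\cdot\rangle$ over contractions. The second is nonnegative because $A_{ii}\succeq0$. □

Applying the lemma to matrices $Y$ with one or two nonzero entries shows that $f^*_\ell$ is at least the largest absolute entry of $A$. Small additive errors are therefore small relative errors.

**Algorithm 1** (with parameter $\varphi=\varphi_\tau$)

1. Solve (2). By enlarging the diagonal blocks, take an optimal $Z$ with $\operatorname{tr}Z_{ii}=\ell$.
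2. Factor $Z=UU^\top$ with $U\in\mathbb R^{n\times n}$. Compute thin SVDs $U_i=P_i\operatorname{diag}_j(\sqrt{z_{ij}})Q_i^\top$ of its block rows.
3. For each $i$, find a probability distribution $(p_{iJ})$ on the $\ell$-subsets $J\subseteq[n_i]$ such that $\sum_{J\ni j}p_{iJ}=z_{ij}$.
4. Draw $\Gamma\in\mathbb R^{n\times k}$ with independent $N(0,1/k)$ entries. With $E_J\in\mathbb R^{n_i\times\ell}$ the coordinate embedding of $J$, set
$$Y_i=P_i\operatorname{diag}_j(z_{ij}^{-1/2})\sum_Jp_{iJ}\,E_J\,\varphi(E_J^\top Q_i^\top\Gamma),$$
where $0^{-1/2}$ is read as $0$.
5. Return the point $X$ given by Lemma 2.1.

Step 3 is systematic sampling. Place intervals of lengths $z_{ij}\le1$ consecutively in $[0,\ell)$, and select those that meet $y+\mathbb Z$, with $y$ uniform in $[0,1)$. At most $n_i+1$ sets occur.

For an $\ell\times k$ matrix $\Gamma_0$ with independent $N(0,1/k)$ entries, orthogonal invariance gives scalars $\alpha,\kappa$ with

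$$
\mathbb E\,\varphi(\Gamma_0)\Gamma_0^\top=\alpha I_\ell,\qquad \mathbb E\,\varphi(\Gamma_0)\varphi(\Gamma_0)^\top=\kappa I_\ell. \tag{5}
$$

**Theorem 3** *For any number of views, Algorithm 1 satisfies*
$$\mathbb Ef(X)\ge\alpha^2\operatorname{sdp}(A)-(\kappa-\alpha^2)\operatorname{sdp}(-A).$$

*Proof* Fix $i$, and let $y_{Jj}$ be row $j$ of $E_J\varphi(E_J^\top Q_i^\top\Gamma)$. Row $j$ of $P_i^\top Y_i$ is $z_{ij}^{-1/2}\sum_{J\ni j}p_{iJ}y_{Jj}$. For $v\in\mathbb R^k$, the Cauchy–Schwarz inequality gives
$$\|Y_iv\|^2\le\sum_j\sum_{J\ni j}p_{iJ}(y_{Jj}v)^2\le\|v\|^2 ,$$
so $Y_i$ is a contraction.

Changing the sign of row $j$ of $Q_i^\top\Gamma$ changes the sign of row $j$ of $P_i^\top Y_i$ and leaves its other rows unchanged. Thus $\mathbb E\,P_i^\top Y_iY_i^\top P_i$ is diagonal. By Cauchy–Schwarz and (5), its $j$th entry is at most $\kappa z_{ij}$. Hence $\mathbb EY_iY_i^\top\preceq\kappa Z_{ii}$.

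By (5) and the independence of orthogonal Gaussian components,
$$\mathbb EY_i\Gamma^\top=\alpha P_i\operatorname{diag}_j(z_{ij}^{-1/2})\Big(\sum_Jp_{iJ}E_JE_J^\top\Big)Q_i^\top=\alpha U_i .$$
Since $\mathbb E\Gamma\Gamma^\top=I$, it follows that $\mathbb EYY^\top=\alpha^2Z+Z'$, where
$$Z'=\mathbb E(Y-\alpha U\Gamma)(Y-\alpha U\Gamma)^\top\succeq0,\qquad Z'_{ii}\preceq(\kappa-\alpha^2)Z_{ii}.$$
So $Z'$ is $\kappa-\alpha^2$ times a feasible point of (2), and $\operatorname{tr}(AZ')\ge-(\kappa-\alpha^2)\operatorname{sdp}(-A)$. Lemma 2.1 completes the proof. □

*Proof of Theorem 1(a)* Let $\varphi$ attain (3). As $\ell\to\infty$, we have $\alpha\to\int s\varphi\,d\rho_\theta$ and $\kappa\to\int\varphi^2d\rho_\theta$. Theorem 3 therefore proves the claim for $\ell\ge\ell_0(\beta,\theta,\varepsilon)$.

For $\ell<\ell_0$, problem (1) has a bounded number of quadratic constraints, to which we add $\|X\|_F^2\le m\ell$. Bienstock [3, Theorem 1.3], building on [2], showed that a quadratic program with a fixed number of quadratic constraints, one of them strictly convex, can be solved to accuracy $\delta$ in both objective and constraints in time polynomial in the input size and $\log(1/\delta)$. Rescale such a solution so that its blocks are contractions, append zero columns, and apply Lemma 2.1. □

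*Remark 1* For $A\succeq0$, $k=\ell$ and $\varphi\equiv1$, Theorem 3 extends the ratio of [1] to all block heights, for every $\ell$. The SCF iteration is monotone [11, Theorem 6], so it keeps these guarantees when started from the output of Algorithm 1.

## 3 Connection to Label Cover

### 3.1 Two tools

We use the following consequence of the PCP theorem and parallel repetition.

**Lemma 3.1** [7, 17] *For each $\delta>0$ there are constants $R,D_1,D_2$ and a polynomial-time reduction from 3SAT to a bipartite multigraph with $N$ left vertices, left degree $D_1$, right degree $D_2$, and a map $\pi_e:[R]\to[R]$ on each edge. A labeling $L$ satisfies $e=(u,v)$ if $\pi_e(L(u))=L(v)$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\delta$ of the edges.*

We may assume that $N$ is odd and $D_1$ is even. Indeed, the left vertices are tuples of clauses of a formula in which every variable occurs five times. Adding five copies of a clause on three new variables changes the parity of the number of clauses and preserves a constant gap. Doubling every edge makes $D_1$ even. A random labeling of the right vertices shows that $R\ge1/\delta$.

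Next, suppose the coordinates of $\mathbb R^r$ are partitioned into *cells*. Let $\mathcal E(M)$ be the diagonal matrix obtained by averaging the diagonal of $M$ over each cell. The map $\mathcal E$ is an orthogonal projection.

**Lemma 3.2** *Fix $\lambda>0$ and an integer $D'\ge1$. Let $p$ be odd, and suppose there are at most $p$ cells, each of size $2D'p$. One can construct in polynomial time a list of orthogonal matrices, of length depending only on $\lambda$ and $D'$, with the following properties. A uniformly random member $V$ is block diagonal on the cells, is distributed as $-V$, and satisfies*

$$
\|\Phi(M)-\mathcal E(M)\|_F\le\lambda\|M\|_F,\qquad \Phi(M):=\mathbb E\,VMV^\top, \tag{6}
$$

*for all symmetric $M$.*

*Proof* For every odd $p$, Gross and Eisert [9] give eight explicit unitaries on $\mathbb C^p$ whose averaged conjugation contracts traceless matrices, in Frobenius norm, by an absolute factor less than $1$. Taking products of bounded length gives a random unitary $U$ for which $\Psi(M)=\mathbb EUMU^*$ is within $\lambda/2$ of $\Psi_0(M)=(\operatorname{tr}M/p)I$ as an operator.

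Number the cells $u=0,1,\dots$, and identify each with the real space $\mathbb R^{D'}\otimes\mathbb C^p$. Let $\Omega=\operatorname{diag}(e^{2\pi \mathrm iy/p})_{y=0}^{p-1}$, and set
$$V=\bigoplus_u S\otimes(\omega\,U'\Omega^uU).$$
Here $S$ is a uniform signed permutation matrix, $\omega$ is uniform in $\{\pm1,\pm \mathrm i\}$, $U'$ is a copy of $U$, and all four are independent.

Averaging over $S$ and $\omega$ orthogonally projects the $(u,v)$ block of $M$ to a matrix $I\otimes M'$ with $M'$ complex linear. The remaining average sends $M'$ to $\Psi(\Omega^u\Psi(M')\Omega^{-v})$. This is within $\lambda\|M'\|_F$ of $\Psi_0(\Omega^u\Psi_0(M')\Omega^{-v})$. The latter vanishes for $u\ne v$, because $\operatorname{tr}\Omega^{u-v}=0$. For $u=v$, the matrix $M'$ is Hermitian, and we obtain the corresponding block of $\mathcal E(M)$. □

Since $V$ is block diagonal, $\mathcal E\Phi=\mathcal E$.

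**Lemma 3.3** *If the $V_s$ are independent copies of $V$ and $M=[M_{ss'}]$ is a symmetric block matrix, then*
$$\mathbb E\Big\|\sum_{s,s'}V_sM_{ss'}V_{s'}^\top-\Phi\Big(\sum_sM_{ss}\Big)\Big\|_F^2\le2\|M\|_F^2 .$$

*Proof* Consider the terms $V_sM_{ss}V_s^\top-\Phi(M_{ss})$ and, for $s<s'$, the terms $V_sM_{ss'}V_{s'}^\top+V_{s'}M_{s's}V_s^\top$. By independence and sign symmetry, they are centered and mutually orthogonal in $L^2$. Their second moments are at most $\|M_{ss}\|_F^2$ and $4\|M_{ss'}\|_F^2$, respectively. □

### 3.2 The construction

Fix a large integer $d$, and apply Lemma 3.1 with $\delta=d^{-3}$.

A *star* is a tuple $(e_1,\dots,e_d)$ of edges with a common right endpoint. Write $u_t$ for the left endpoint of $e_t$. A tuple $(c_1,\dots,c_d)\in[R]^d$ is *admissible* for the star if all $\pi_{e_t}(c_t)$ agree. For each $t$, every left vertex occurs as $u_t$ in exactly $D=D_1D_2^{d-1}$ stars.

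If the formula is unsatisfiable, any two left labelings $L,L'$ satisfy

$$
\Pr_{\text{star}}\big[\pi_{e_s}(L(u_s))=\pi_{e_t}(L'(u_t))\big]\le d^{-3}\qquad(s\ne t). \tag{7}
$$

To see this, label each right vertex by projecting $L'$ along a random incident edge. The probability in (7) is the expected fraction of edges satisfied by this labeling together with $L$.

Define the constants
$$b_1=1,\qquad b_{h+1}=dR^{2b_h}b_h,\qquad b=b_{d+1},\qquad C=R^{db}.$$
Let $K\ge dC^4$ be a power of two, and let $\lambda=1/K$. Let $[\eta_{ij}]$ be a $K\times K$ orthogonal matrix with entries $\pm K^{-1/2}$.

Let $\mathcal X$ be the set of $b$-tuples of stars, and put $r=|\mathcal X|$ and $\ell=Kr$. The coordinates of $\mathbb R^q$ are the triples $(j,x,c)$, where $j\in[K]$, $x\in\mathcal X$, and $c\in[R]^{d\times b}$ has each column admissible for the corresponding star of $x$.

We define a random matrix $T\in\mathbb R^{\ell\times q}$ in three steps.

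**Choosing cells.** Choose $t,h\in[d]$ uniformly. Partition $[b]$ into consecutive intervals of length $b_h$, and choose one of them, $J$, uniformly. Let $J^+$ be the interval containing $J$ in the corresponding partition with length $b_{h+1}$. Two elements of $\mathcal X$ lie in the same cell if their stars have the same vertex $u_t$ at every position in $J$.

There are $N^{|J|}$ cells, each of size $D^bN^{b-|J|}$. Since $b\ge2|J|$, Lemma 3.2 applies with $p=N^{b-|J|}$ and $D'=D^b/2$.

**Merging labels.** Choose independent uniform signs $\chi_{j,c}$. For a matrix $W$ with $q$ rows, let $F_JW$ have the rows

$$
(F_JW)(j,x,a)=\sum_{c:\ c|_{t,J}=a}\chi_{j,c}\,W(j,x,c),\qquad a\in[R]^J. \tag{8}
$$

Here $c|_{t,J}$ is row $t$ of $c$ restricted to $J$, and only admissible $c$ occur. The same formula defines $F_{J^+}$.

**Mixing.** Let $\Xi$ be an array with rows indexed by $(j,x,a)$, and let $\Xi_{ja}$ be its block of $r$ rows with given $j,a$. Choose independent $V_{ja},V'_{ia}$ from Lemma 3.2. Define $\mathcal U\Xi=[X_1;\dots;X_K]$ by

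$$
X_i=\sum_aV'_{ia}B_{ia},\qquad B_{ia}=\sum_j\eta_{ij}V_{ja}\Xi_{ja}. \tag{9}
$$

Finally, set $T=\mathcal UF_J$.

The number of outcomes and their rational probabilities depend only on $d$. Repeating outcomes as needed, we obtain a list $T_1,\dots,T_{m_0}$ of constant length from which $T$ is drawn uniformly. For fixed $d$, the construction takes polynomial time.

**Lemma 3.4** *We have $\mathbb E_{V,V'}\,\mathcal U^\top\mathcal U=I$ and $\mathbb ET^\top T=I$, and Theorem 2(a) holds.*

*Proof* Averaging over $V'$ gives
$$\mathbb E_{V'}\sum_iX_i^\top X_i=\sum_{i,a}B_{ia}^\top B_{ia}=\Xi^\top\Xi .$$
Also $\mathbb E_\chi F_J^\top F_J=I$, because each coordinate $(j,x,c)$ occurs in exactly one sum in (8).

A satisfying labeling gives an admissible $c(x)$ for each $x$. Let $W$ send the coordinate vector $(j,x)$ to $(j,x,c(x))$. The label $c(x)|_{t,J}$ is constant on each cell. Let $P_a$ be the coordinate projection in $\mathbb R^\ell$ onto the cells with label $a$. Up to signs of columns,
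$$TW=\sum_aO_aP_a,\qquad O_a=\operatorname{diag}_i(V'_{ia})\,([\eta_{ij}]\otimes I_r)\operatorname{diag}_j(V_{ja}).$$
Each $O_a$ is orthogonal and commutes with every $P_{a'}$. Hence $TW$ is orthogonal. □

## 4 Spectral analysis of the reduction

Assume that the formula is unsatisfiable. Let $k=\lceil\theta\ell\rceil\le(\theta+1)\ell$, and let $W\in\mathbb R^{q\times k}$ be a contraction. Fix $\Lambda\ge1$. All $o(\cdot)$ terms refer to $d\to\infty$ with $\theta$, $\Lambda$ and the parameters $z,\tau$ below fixed. They are uniform in the formula and in $W$. Note that $\ell\ge K\to\infty$.

### 4.1 Homogeneity of the cells

For an array $\Xi$ and a matrix $0\preceq M\preceq I_k$, define
$$p_\Xi(x,a)=\frac1K\sum_j\|\Xi(j,x,a)\|^2,\qquad g_{\Xi,M}(x)=\frac1K\sum_{j,a}\|\Xi(j,x,a)M^{1/2}\|^2 .$$
For a function $g$ on $\mathcal X$, write $\mathcal Eg$ for its cellwise average and $\|g\|_{L^1}$ for the mean of $|g|$.

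Let $H_J=(F_JW)^\top F_JW$. Let $\Pi$ be the spectral projection of $H_{J^+}$ for $[0,\Lambda]$, and put
$$\Sigma=\Pi H_{J^+}\Pi,\qquad \Xi_0=F_JW\Pi .$$

The next lemma says that, after a small correction, the cells look alike and no label dominates a typical cell.

**Lemma 4.1** *There is an array $\Xi$, depending only on $(t,J,\chi)$, such that $\Xi^\top\Xi=\Sigma$ and:*

*(a) $\mathbb E\|\Xi-\Xi_0\|_F^2=o(\ell)$;*

*(b) $\mathbb E\|\mathcal Eg_{\Xi,M}-\operatorname{tr}(\Sigma M)/\ell\|_{L^1}=o(1)$ whenever $0\preceq M\preceq I$ is determined by $\Sigma$;*

*(c) $\mathbb E\|\max_a\mathcal Ep_\Xi(\cdot,a)\|_{L^1}=o(1)$.*

*Proof* Take new independent signs $\zeta_{j,a'}$ for $a'\in[R]^{J^+}$, and multiply each $\chi_{j,c}$ by $\zeta_{j,c|_{t,J^+}}$. This preserves the distribution of the signs. It changes the rows of $F_{J^+}W$ only by signs, so it preserves $H_{J^+}$, $\Pi$ and $\Sigma$. Each row of $F_JW$ is now a $\zeta$-signed sum of rows of the original $F_{J^+}W$. In particular, $\mathbb E_\zeta H_J=H_{J^+}$.

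(a) Put $\Delta=H_J-H_{J^+}$, $G_J=(I+H_J)^{-1}$ and $G_+=(I+H_{J^+})^{-1}$. We have
$$G_J-G_+=-G_+\Delta G_++G_+\Delta G_J\Delta G_+ ,$$
and the first term has mean zero. Since $J^+$ is uniform at level $h+1$, the average over $h$ telescopes, giving
$$\mathbb E\|G_J^{1/2}\Delta G_+\|_F^2=\mathbb E\operatorname{tr}(G_J-G_+)\le k/d .$$
Also $\mathbb E\|G_J^{-1/2}\|_F^2=k+\|W\|_F^2\le2k$. Therefore
$$\mathbb E\|\Xi_0^\top\Xi_0-\Sigma\|_*\le(1+\Lambda)\,\mathbb E\|\Delta G_+\|_*\le(1+\Lambda)k\sqrt{2/d}.$$

For large $d$, the array $\Xi_0$ has at least $k$ rows. Write $\Xi_0=O(\Xi_0^\top\Xi_0)^{1/2}$ with $O^\top O=I$, and set $\Xi=O\Sigma^{1/2}$. The Powers–Størmer inequality [16] states that $\|P^{1/2}-Q^{1/2}\|_F^2\le\|P-Q\|_*$ for $P,Q\succeq0$. This proves (a).

By (a) and Cauchy–Schwarz,

$$
\mathbb E\|g_{\Xi,M}-g_{\Xi_0,M}\|_{L^1}+\mathbb E\sum_a\|p_\Xi(\cdot,a)-p_{\Xi_0}(\cdot,a)\|_{L^1}=o(1). \tag{10}
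$$

(b) Condition on $t$, $J^+$ and the original signs. This fixes $M$ and $g:=g_{F_{J^+}W\Pi,\,M}$, while $J$ and $\zeta$ remain random. For each $J$ and $x$, the number $g_{\Xi_0,M}(x)$ is an average of $K$ independent variables in $[0,C]$, and its mean is $g(x)$. Its expected deviation is at most $C/\sqrt K$.

Every row of $\Xi$ has squared norm at most $\Lambda$, so $g_{\Xi,M}\le\Lambda R^{b_h}$. Set $g_0=\min(g,\Lambda R^{b_h})$, which does not depend on the choice of $J$ within $J^+$. Together with (10), we obtain, unconditionally,
$$\mathbb E\|g_{\Xi,M}-g_0\|_{L^1}=o(1).$$

The $dR^{2b_h}$ possible intervals $J\subset J^+$ are disjoint, and the coordinates of $x$ are independent. The centered cell averages of $g_0$ for these intervals are thus projections of $g_0$ onto mutually orthogonal subspaces of $L^2(\mathcal X)$. By Bessel's inequality, their squared norms average to at most
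$$\frac{(\Lambda R^{b_h})^2}{dR^{2b_h}}=\frac{\Lambda^2}d .$$
Since the mean of $g_{\Xi,M}$ is $\operatorname{tr}(\Sigma M)/\ell$, this proves (b).

(c) Fix $J$, and let
$$w(x,c)=\frac1K\sum_j\|W(j,x,c)\|^2,\qquad p_t(x,a)=\sum_{c:\ c|_{t,J}=a}w(x,c).$$
Independence over $j$ gives
$$\sum_a\mathbb E_\chi|p_{F_JW}(x,a)-p_t(x,a)|\le C^2/\sqrt K=o(1).$$
Moreover, $p_{\Xi_0}\le p_{F_JW}$ and $p_\Xi\le\Lambda$. By (10), it suffices to prove (c) with $\min(p_t,\Lambda)$ in place of $p_\Xi$.

For each $t$ and each cell, choose a label maximizing the cell average of $\min(p_t(\cdot,a),\Lambda)$. Let $a_t(x)$ be the label chosen for the cell of $x$. Call $x$ *bad* if some admissible $c$ satisfies $c|_{t,J}=a_t(x)$ for two different values of $t$.

Fix all stars of $x$ except the one at a given position in $J$. The entry of $a_t(x)$ at that position then depends only on the vertex $u_t$ of the remaining star. By (7) and a union bound, at most a fraction $1/d$ of all $x$ are bad.

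If $x$ is not bad, then $\sum_tp_t(x,a_t(x))\le\sum_cw(x,c)$. The right side has mean $\|W\|_F^2/\ell\le\theta+1$. Hence
$$\mathbb E_{t,x}\min\big(p_t(x,a_t(x)),\Lambda\big)\le(\theta+1+\Lambda)/d,$$
which proves (c). □

### 4.2 The Marchenko–Pastur equation

For $z>0$, let $\nu=\nu_\Sigma(z)\in(0,1]$ solve

$$
\nu\Big(1+\frac1\ell\operatorname{tr}\big[\Sigma(zI+\nu\Sigma)^{-1}\big]\Big)=1. \tag{11}
$$

The solution exists and is unique, because the left side increases strictly from $0$ and is at least $1$ at $\nu=1$.

**Lemma 4.2** *Let $X=\mathcal U\Xi$. For every fixed $z\ge z_0:=\Lambda\sqrt{2(\theta+1)}$,*
$$\mathbb E_{t,J,\chi}\Big|\,\mathbb E_{V,V'}\frac z\ell\operatorname{tr}(zI+XX^\top)^{-1}-\nu_\Sigma(z)\Big|=o(1).$$

*Proof* Call a nonnegative random quantity *negligible* if its expectation is $o(\ell)$. In the notation of (9), put
$$\Sigma_i=\sum_aB_{ia}^\top B_{ia},\qquad \mathcal C_i(M)=\mathcal E\Big(\sum_aB_{ia}MB_{ia}^\top\Big),\qquad \sigma=\frac{\operatorname{tr}\Sigma}\ell,\qquad Y_0=(zI+\nu\Sigma)^{-1}.$$
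Then $\sum_i\Sigma_i=\Sigma$ and $\sigma\le\Lambda(\theta+1)$. Each diagonal entry of $\mathcal C_i(M)$ has the form $\operatorname{tr}(\Omega M)$ with $\Omega\succeq0$. The $r$ matrices $\Omega$ belonging to $i$ sum to $\Sigma_i$.

*Step 1: averaging over $V$.* We have $\|\Sigma_i\|_F^2=\sum_{a,a'}\|B_{ia}B_{ia'}^\top\|_F^2$. For $a\ne a'$, independence and sign symmetry give
$$\mathbb E_V\|B_{ia}B_{ia'}^\top\|_F^2=K^{-2}\sum_{j,j'}\|\Xi_{ja}\Xi_{j'a'}^\top\|_F^2 .$$
For $a=a'$, Lemma 3.3 bounds the expectation by twice this expression plus $\|\Phi(K^{-1}\sum_j\Xi_{ja}\Xi_{ja}^\top)\|_F^2$. Write $\bar p_a=\mathcal Ep_\Xi(\cdot,a)$. Using (6) and $\mathcal E\Phi=\mathcal E$, we get
$$\mathbb E_V\sum_i\|\Sigma_i\|_F^2\le\Big(\frac2K+\lambda^2\Big)\|\Sigma\|_F^2+\ell\,\Big\|\sum_a\bar p_a^{\,2}\Big\|_{L^1}.$$
Here $\|\Sigma\|_F^2\le\Lambda^2k$. Since $\bar p_a\le\Lambda$,
$$\sum_a\bar p_a^{\,2}\le\Lambda|\mathcal Eg_{\Xi,I}-\sigma|+\sigma\max_a\bar p_a .$$
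Lemma 4.1(b) and (c) now show that

$$
e:=\Big(\ell\sum_i\|\Sigma_i\|_F^2\Big)^{1/2}\ \text{ is negligible.} \tag{12}
$$

Note that $\sum_i\sqrt r\,\|\Sigma_i\|_F\le e$.

For $M\in\{I,Y_0\}$, Lemma 3.3 also gives
$$\sum_i\mathbb E_V\|\mathcal C_i(M)-\operatorname{diag}(\mathcal Eg_{\Xi,M})\|_F^2\le\frac2K\|\Xi M\Xi^\top\|_F^2\le\frac{2\Lambda^2k}K .$$
By Lemma 4.1(b),

$$
\sum_i\Big\|\mathcal C_i(M)-\frac{\operatorname{tr}(\Sigma M)}\ell I_r\Big\|_*\ \text{ is negligible for }M\in\{I,Y_0\}. \tag{13}
$$

*Step 2: averaging over $V'$.* Let $\mathbb E'$ denote expectation over $V'$ alone. Under $\mathbb E'$, the blocks $X_i$ are independent and $\mathbb E'X_i^\top X_i=\Sigma_i$. If $M$ is symmetric and independent of the matrices $V'_{ia}$ with this $i$, then Lemma 3.3 and (6) give

$$
\mathbb E'\|X_iMX_i^\top-\mathcal C_i(M)\|_F^2\le(2+\lambda^2C)\|\Sigma_i\|_F^2\le3\|\Sigma_i\|_F^2\qquad(\|M\|_2\le1). \tag{14}
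$$

Define
$$G=(zI+X^\top X)^{-1},\qquad G_i=(zI+X^\top X-X_i^\top X_i)^{-1},\qquad Q_i=(I+X_iG_iX_i^\top)^{-1},$$
and $Y=\mathbb E'G$. By the Woodbury identity, $Q_i$ is the $i$th diagonal block of $z(zI+XX^\top)^{-1}$, and
$$GX_i^\top=G_iX_i^\top Q_i,\qquad G_i-G=G_iX_i^\top Q_iX_iG_i .$$
Since $z\ge1$, the matrix $G_i-G$ is a positive semidefinite contraction of rank at most $r$. Consequently

$$
\sum_i\|\mathcal C_i(G_i-G)\|_*\le e,\qquad \sum_i\|(G_i-G)\Sigma_i\|_*\le e. \tag{15}
$$

We next bound the fluctuation of $\mathcal C_i(G)$. For $\Omega\succeq0$,
$$0\le\operatorname{tr}\Omega(G_j-G)\le\|X_jG_j\Omega^{1/2}\|_F^2 .$$
Given $G_j$, the matrix $X_jG_j\Omega^{1/2}$ is a sum of independent, symmetrically distributed terms with fixed norms. The fourth moment of its norm is therefore at most three times the square of the second moment. The Efron–Stein inequality and Cauchy–Schwarz yield
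$$\operatorname{Var}'(\operatorname{tr}\Omega G)\le3\sum_j\mathbb E'(\operatorname{tr}\Omega G_j\Sigma_jG_j)^2\le3\operatorname{tr}\Omega\,\sum_j\mathbb E'\operatorname{tr}\big[\Omega(G_j\Sigma_jG_j)^2\big].$$
Take square roots and sum over the $\ell$ matrices $\Omega$, whose sum is $\Sigma\preceq\Lambda I$. By Cauchy–Schwarz,
$$\sum_i\mathbb E'\|\mathcal C_i(G-Y)\|_*\le\sqrt{3\sigma\Lambda}\;e .$$
Together with (12), (14) and (15), this shows that

$$
\sum_i\mathbb E'\|X_iG_iX_i^\top-\mathcal C_i(Y)\|_*\ \text{ is negligible.} \tag{16}
$$

*Step 3: stability.* Put $\xi=\|Y-Y_0\|_*$. Then $\sum_i\|\mathcal C_i(Y-Y_0)\|_*\le\Lambda\xi$. Equation (11) implies
$$Q_i-\nu I=-\nu Q_i\Big(X_iG_iX_i^\top-\frac{\operatorname{tr}(\Sigma Y_0)}\ell I\Big).$$
Hence (13) and (16) give

$$
\sum_i\mathbb E'\|Q_i-\nu I\|_*\le\Lambda\xi+\text{negligible}. \tag{17}
$$

From $I-zY=\sum_i\mathbb E'G_iX_i^\top Q_iX_i$ and independence, we obtain
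$$I-Y(zI+\nu\Sigma)=\nu\sum_i\mathbb E'(G_i-G)\Sigma_i+\sum_i\mathbb E'G_iX_i^\top(Q_i-\nu I)X_i .$$
The first sum has negligible nuclear norm by (15). For the second, $\|Q_i-\nu I\|_2\le1$ gives
$$\|X_i^\top(Q_i-\nu I)X_i\|_*\le\operatorname{tr}\big(|Q_i-\nu I|\,X_iX_i^\top\big)\le\sigma\|Q_i-\nu I\|_*+\|X_iX_i^\top-\sigma I\|_* .$$
The last terms have a negligible sum, by (13) and (14) with $M=I$. Multiply the identity on the right by $Y_0$, and use (17) and $\|G_i\|_2,\|Y_0\|_2\le1/z$. This gives
$$\xi\le\frac{\sigma\Lambda}{z^2}\,\xi+\text{negligible}.$$
Since $\sigma\Lambda/z^2\le1/2$, the quantity $\xi$ is negligible. Taking traces in (17) proves the lemma. □

### 4.3 Comparison with a Gaussian matrix

We use the Marchenko–Pastur theorem in the following form [12, 20]. Let $\Gamma\in\mathbb R^{\ell\times k}$ have independent $N(0,1/\ell)$ entries, with $\ell\to\infty$ and $k/\ell\to\theta$. Suppose that $0\preceq\Sigma\preceq\Lambda I_k$ and that the spectral distribution of $\Sigma$ converges. Then the mean spectral distribution of $\Gamma\Sigma\Gamma^\top$ converges weakly to a probability measure $\mu_\infty$ satisfying
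$$\int\frac z{z+x}\,d\mu_\infty(x)=\lim\nu_\Sigma(z)\qquad(z>0).$$

Put $\psi_\tau(x)=\min(x,\tau)$.

**Lemma 4.3** *Consider a sequence with $\ell\to\infty$, $k/\ell\to\theta$ and $0\preceq\Sigma\preceq\Lambda I_k$. Suppose that probability measures $\mu$ on $[0,\infty)$ satisfy $\int\frac z{z+x}d\mu-\nu_\Sigma(z)\to0$ for every rational $z\ge z_0$. Then, for each $\tau\ge0$,*
$$\limsup\Big[\int\psi_\tau\,d\mu-\int\psi_\tau\Big(\frac{\operatorname{tr}\Sigma}\ell s^2\Big)d\rho_\theta\Big]\le0 .$$

*Proof* Pass to a subsequence that realizes the upper limit, along which the spectral distribution of $\Sigma$ converges and $\mu$ converges weakly on $[0,\infty]$. By analyticity and uniqueness of Stieltjes transforms, the limit of $\mu$ is $\mu_\infty$.

The function $\Sigma\mapsto\mathbb E\operatorname{tr}\psi_\tau(\Gamma\Sigma\Gamma^\top)$ is concave and invariant under orthogonal conjugation. It therefore does not decrease when $\Sigma$ is replaced by $(\operatorname{tr}\Sigma/k)I$. Divide by $\ell$ and take limits. □

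*Proof of Theorem 2(b)* Fix $\tau$. Given $(t,J,\chi)$, let $\mu$ be the mean spectral distribution of $(\mathcal U\Xi)(\mathcal U\Xi)^\top$. We claim that

$$
\mathbb E\,\psi_\tau[\mathcal U\Xi]\le\mathbb E\int\psi_\tau\Big(\frac{\operatorname{tr}\Sigma}\ell s^2\Big)d\rho_\theta+o(1). \tag{18}
$$

Suppose not. The bracket in Lemma 4.3 is bounded by $\tau$. So, along some sequence of formulas and matrices $W$ with $d\to\infty$, it exceeds a positive constant with probability bounded away from zero. By Lemma 4.2, Markov's inequality and a diagonal argument over rational $z$, we can select such outcomes that also satisfy the hypothesis of Lemma 4.3. This is a contradiction.

It remains to return from $\Xi$ to $W$. The rank of $I-\Pi$ is at most $\operatorname{tr}H_{J^+}/\Lambda$, whose mean is at most $k/\Lambda$. Interlacing gives
$$\mathbb E\psi_\tau[TW]\le\mathbb E\psi_\tau[\mathcal U\Xi_0]+\tau(\theta+1)/\Lambda .$$
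The map $X\mapsto\psi_\tau[X]$ is $2\sqrt{\tau/\ell}$-Lipschitz in Frobenius norm. By Lemmas 3.4 and 4.1(a), replacing $\Xi_0$ by $\Xi$ thus costs $o(1)$. Finally, $\mathbb E\operatorname{tr}\Sigma\le\|W\|_F^2$, so (18) and Jensen's inequality give
$$\mathbb E\psi_\tau[TW]\le\int\psi_\tau\Big(\frac{\|W\|_F^2}\ell s^2\Big)d\rho_\theta+\frac{\tau(\theta+1)}\Lambda+o(1).$$

For $\tau\ge4(\theta+1)$, the integral equals $\|W\|_F^2/\ell=\mathbb E\|TW\|_F^2/\ell$, and no error term is needed. For smaller $\tau$, the expectation and the integral are 1-Lipschitz in $\tau$, so a finite grid suffices. Choosing first $\Lambda$ and then $d$ large, we obtain (4) for all $\psi_\tau$ with error $\varepsilon/2$.

Every concave 1-Lipschitz function is an affine function plus an integral of the $\psi_\tau$ against a positive measure of mass at most $2$. For affine functions, (4) holds with equality and no error. This proves the theorem. □

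## 5 Hardness of MAXBET

*Proof of Theorem 1(b)* Let $\delta>0$ be small. Take the matrices of Theorem 2, with an accuracy specified below. Repeat each $L$ times, giving $m=Lm_0$ views of height $\ell$.

Let $P=m^{-1}[T_iT_j^\top]$, where $i,j$ range over all $m$ views. This is an orthogonal projection. Let $Q$ be the orthogonal projection that averages the $L$ copies of each view. Then $P\preceq Q$. Set

$$
A^\circ=\frac{(1+\beta)P-\beta Q}{m\ell}, \tag{19}
$$

and pad each view with zero rows and columns to height $k$. Write $f^\circ$ for the corresponding objective. The eigenvalues of $m\ell A^\circ$ lie in $\{1,0,-\beta\}$, so $\operatorname{sdp}(-A^\circ)\le\beta$.

If the formula is satisfiable, the blocks $T_iW$ from Theorem 2(a) give a point of $\mathcal M_\ell$ with $f^\circ=1$.

Suppose it is unsatisfiable, and let $X\in\mathcal M_k$. For $i\in[m_0]$, let $Y_i\in\mathbb R^{\ell\times k}$ be the average of the first $\ell$ rows of $X$ over the copies of view $i$. Each $Y_i$ is a contraction, and so is $W=m_0^{-1}\sum_iT_i^\top Y_i$. Since $\|W\|_F^2=m_0^{-1}\sum_i\langle T_iW,Y_i\rangle$,

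$$
\begin{aligned}
\ell f^\circ(X)&=(1+\beta)\|W\|_F^2-\frac\beta{m_0}\sum_i\|Y_i\|_F^2\\
&=\frac1{m_0}\sum_i\Big(2(1+\beta)\langle T_iW,Y_i\rangle-\beta\|Y_i\|_F^2\Big)-(1+\beta)\|W\|_F^2 .
\end{aligned}
$$

By von Neumann's trace inequality, the $i$th summand is at most $\ell\,\psi[T_iW]$, where
$$\psi(x)=\max_{0\le y\le1}\{2(1+\beta)y\sqrt x-\beta y^2\}.$$
For $\beta>0$, this function equals $(1+\beta)^2x/\beta$ when $\sqrt x\le\beta/(1+\beta)$, and $2(1+\beta)\sqrt x-\beta$ otherwise. It is concave and Lipschitz. For $\beta=0$, it is $2\sqrt x$, a uniform limit of concave Lipschitz functions.

We can therefore choose the accuracy in Theorem 2 so that (4) holds for this $\psi$ with error $\delta$. With $\sigma=\|W\|_F^2/\ell$, we obtain

$$
\begin{aligned}
f^\circ(X)&\le\max_{0\le\varphi\le1}\Big\{(1+\beta)\Big(2\sqrt\sigma\int s\varphi\,d\rho_\theta-\sigma\Big)-\beta\int\varphi^2d\rho_\theta\Big\}+\delta\\
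&\le\gamma(\beta,\theta)+\delta .
\end{aligned}
$$

We now place the instances in the required class. If $\beta=0$, then $A^\circ\succeq0$, and rounding a factor of $A^\circ$ gives a rational positive semidefinite matrix $A$.

If $\beta>0$, carry out the construction with a slightly smaller parameter $\beta'$. By (3), $\gamma$ is 1-Lipschitz in its first argument. Since $0\preceq P_{ii}\preceq Q_{ii}=I/L$, deleting the diagonal blocks of $A^\circ$ changes all objective and relaxation values by at most $(1+\beta)/L$. Take $L$ large, delete these blocks, and round the entries to obtain $A$. For a satisfiable formula, $\operatorname{sdp}(A)$ is then as close to $1$ as we wish, and $\operatorname{sdp}(-A)$ exceeds $\beta'$ by as little as we wish. Hence $A\in\mathcal A_\beta$.

In both cases, $f\le2$ on $\mathcal M_k$, and

$$
\begin{aligned}
\text{satisfiable}&\ \Longrightarrow\ A\in\mathcal A_\beta\ \text{ and }\ f^*_\ell\ge1-2\delta,\\
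\text{unsatisfiable}&\ \Longrightarrow\ f^*_k\le\gamma(\beta,\theta)+2\delta .
\end{aligned}
$$

Take $\delta$ small compared with $\varepsilon$. Run an algorithm with ratio $\gamma+\varepsilon$ for its polynomial time bound, and accept if it returns a feasible point with value above $\gamma+3\delta$. This never accepts an unsatisfiable formula. It accepts a satisfiable formula with probability bounded away from zero, and always does so if the algorithm is deterministic. Adding zero views extends the conclusion to every larger $m$. □

*Remark 2* For $\beta=0$ and $\theta=1$, replace each diagonal block of $P$ by $I/L$. This preserves positive semidefiniteness and changes $f^\circ$ by at most $1/L$. After scaling, $A$ is a correlation matrix with $A_{ii}=I$. The threshold $64/(9\pi^2)$ therefore holds for whitened views as well.

## 6 Concluding remarks

We have determined the limit, as the fixed number of views grows, of the best polynomial-time ratio for MAXBET with positive semidefinite diagonal blocks, assuming $\mathrm{NP}\ne\mathrm{RP}$. The result covers every level $\beta$ of indefiniteness and every feature budget $\theta\ge1$. For large $\ell$, one semidefinite program followed by Gaussian rounding approaches this limit. Subsequent SCF steps may improve individual solutions, but no polynomial-time refinement improves the limiting worst-case ratio.

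The number of views in the reduction is very large, and the compactness argument of Section 4.3 gives no explicit bound for it. We have not determined the threshold for a prescribed small $m$, such as $m=2$.
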